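\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\noindent\it Proof:\/}}{$\square$\medskip}
\newcommand{\myparagraph}[1]{\medskip{\noindent{\bf #1}}}
\newcommand{\mycase}[1]{\smallskip\noindent\mbox{Case #1:}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\up}{\mathrm{top}}
\newcommand{\down}{\mathrm{bot}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calU}{{\cal U}}
\newcommand{\reals}{{\bf R}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Knowledge States: Optimal Randomized Paging on
Directed Access Graphs Can Require Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite table of knowledge states describes a randomized online algorithm
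with finite memory. We show that such tables cannot always reach the optimal
competitive ratio, even for a finite problem. Our examples are instances of
paging with cache size two, where an oblivious adversary follows a finite
directed access graph. For each $r$ we give a graph whose optimal ratio is
attained, but by no algorithm with finite memory, and on which
$\eps^{-\Theta(r)}$ memory states are necessary and sufficient to come within
$\eps$ of that ratio. It is undecidable whether finite memory suffices for a
given graph, even if the optimal ratio is supplied. When finite memory does
suffice, the amount has no computable bound. Comparing the optimal ratio with
a given rational number is also undecidable. The results on memory carry over
to finite metrical service systems, where requests from a given family may
arrive in any order.
\end{abstract}

\section{Motivation and Background}\label{sec: background}

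In this paper we ask how much memory a randomized online algorithm needs in
order to be optimally competitive. Bein, Larmore and Reischuk \cite{BLR07}
introduced knowledge states to study this question, and their optimal
algorithms are very small. Up to symmetry, two knowledge states suffice for
the 2-cache problem and six for the 3-cache problem. They report that seven
suffice for the 2-server problem on a class of spaces with distances 1 and 2.
Later work gave optimal algorithms for the $k$-cache problem with $O(k)$
bookmarks \cite{BLNR11} and with $o(k)$ bookmarks \cite{MN13}. These results
suggest that every finite online problem might have an optimal finite table,
which a computer search would eventually find.

For deterministic algorithms and integer costs, the usual route to such a
table is a finite game on configurations and offset functions, which has
positional optimal strategies \cite{EM79}. In particular, consider paging on
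an {\em access graph}, where consecutive requests must be joined by an edge.
Borodin, Irani, Raghavan and Schieber \cite{BIRS95} introduced this model and
showed that an optimal deterministic algorithm can be computed in polynomial
space. Directed access graphs are studied further in \cite{IKP96}. For task
systems with a given set of tasks, determining the behavior of an optimal
algorithm is PSPACE-hard \cite{BI97}.

The general positive results for randomized algorithms are approximate. On
undirected access graphs one can come within a constant factor of the optimal
ratio \cite{FK95}, even with little memory \cite{FM97}. Linear programming can
be used to design randomized algorithms \cite{LR94}, and M\"omke \cite{Mom13}
uses it to come arbitrarily close to the optimal ratio for a class of finite
problems.

We show that the step from approximate to exact optimality cannot be taken
with finite memory. This happens already for the 2-cache problem, the first
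example of \cite{BLR07}, once the requests follow a directed access graph.
On our graphs the number of memory states needed to come within $\eps$ of the
optimal ratio grows as a power of $1/\eps$, and the exponent can be made as
large as we like (Theorem~\ref{thm: tradeoff}). Polynomial growth is the worst
possible on strongly connected graphs with no cycle of length one or two
(Theorem~\ref{thm: general}). We also show that no procedure can recognize the
graphs that have an optimal finite table, bound the size of that table, or
decide the exact ratio (Theorem~\ref{thm: undecidable}). The lower bounds
apply to all behavioral algorithms, whatever method is used to design or
analyze them.

All the lower bounds come from one construction. Given finitely many rational
affine maps, we build an access graph on which an optimal algorithm must
iterate those maps, in an order chosen by the adversary. The coordinates of
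the current point are the probabilities that certain pages are cached. A
finite memory then yields a probabilistic automaton which reproduces the
maps. At that point we can use ideas from the theory of such automata; these
are credited where they appear.

Section~\ref{sec: model} defines the model and gives the general upper bound.
Section~\ref{sec: affine} contains the construction, and
Section~\ref{sec: lower} applies it. In Section~\ref{sec: free} we remove the
access graph and state what remains open.

\section{Memory and Competitiveness on Access Graphs}\label{sec: model}

The cache holds two pages throughout. By an {\em access graph\/} we mean a
finite, strongly connected directed graph $G$ with no directed cycle of length
one or two. Its vertices are the pages, and $|G|$ is their number. A start
page and an initial cache are fixed. A request sequence $\varrho$ is a walk
from the start page, and $\opt(\varrho)$ is the least number of faults with
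which it can be served. Any three consecutive requests are distinct, so
\begin{equation}\label{eqn: linear}
\opt(\varrho)\ge\lfloor|\varrho|/3\rfloor .
\end{equation}
A randomized algorithm $\calA$ is {\em $C$-competitive\/} if
$E(\cost_\calA(\varrho))\le C\cdot\opt(\varrho)+K$ for some constant $K$ and
all $\varrho$. Let $c(G)$ be the infimum of the achievable values of $C$.

\myparagraph{Memory.}
We use the behavioral model. An algorithm has a set of memory states. On each
request it draws its next cache and memory state from a distribution that
depends only on the current cache, the current memory state, and the request.
The probabilities may be arbitrary real numbers. For $\eps\ge0$, let
$N_G(\eps)$ be the least number of memory states of a
$(c(G)+\eps)$-competitive algorithm, or $\infty$ if no finite number suffices.

By Lemma 1 of \cite{BLR07} and its proof, a mixed algorithm can be simulated,
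at the same expected cost, by a behavioral algorithm whose memory states are
the full states of the mixed algorithm. Distributional algorithms and
knowledge state algorithms are mixed algorithms. Thus a lower bound on $N_G$
is also a lower bound on the number of knowledge states.

\myparagraph{Lazy Algorithms and Gaps.}
An algorithm is {\em lazy\/} if it loads a page only when that page is
requested. Any algorithm can be made lazy, at no extra cost, by storing the
cache that it would have had. This multiplies the number of memory states by
at most $|G|^2$. We take the offline optimum to be lazy.

A {\em gap\/} is a pair of successive requests to the same page. Its
{\em interior\/} is the non-empty stretch of requests strictly between them.
The gap is {\em kept\/} if the page remains cached throughout. Apart from at
most two hits on the initial cache, the hits of a lazy algorithm correspond to
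its kept gaps. One slot always holds the current request, so
{\em kept gaps have disjoint interiors}.

\begin{theorem}\label{thm: general}
For every access graph $G$, we have $N_G(\eps)=O(\eps^{-|G|})$ as $\eps\to0$.
The implied constant depends on $G$.
\end{theorem}

\begin{proof}
Let $\calA$ be lazy and $C$-competitive with constant $K$, where
$C=c(G)+\eps$. Let $\pi_\varrho$ be the distribution of its cache after
$\varrho$, and let $d$ be the transportation distance between distributions.
The {\em type\/} of $\varrho$ consists of its last request and its offset
function, that is, its work function minus $\opt(\varrho)$. There are finitely
many types. The type of $\varrho$ and the next request $r$ determine both the
type of $\varrho r$ and the number
$\mathit{adjust}=\opt(\varrho r)-\opt(\varrho)$. For a distribution $\pi$ and
a type $\omega$, define
\[
\Phi(\pi,\omega)=\inf_{\varrho\ {\rm of\ type}\ \omega}
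\bigl\{K+C\cdot\opt(\varrho)-E(\cost_\calA(\varrho))
+d(\pi,\pi_\varrho)\bigr\}\ \ge\ 0 .
\]
For each page $r$, fix an $\eps$-net of size $O(\eps^{-|G|})$ in the set of
distributions on caches that contain $r$.

We define a distributional algorithm with full states $(\pi,\omega)$. Given
the request $r$, it takes a $\varrho$ that is within $\eps$ of the infimum and
moves to a net point within $\eps$ of $\pi_{\varrho r}$. The expected cost of
the corresponding step of $\calA$ is at least
$d(\pi_\varrho,\pi_{\varrho r})$. The triangle inequality therefore gives
$\cost+\Delta\Phi\le C\cdot\mathit{adjust}+3\eps$. By (\ref{eqn: linear}), the
algorithm is $(c(G)+10\eps)$-competitive. Now rescale $\eps$.
\end{proof}

\section{Access Graphs for Affine Systems}\label{sec: affine}

An {\em affine system\/} $\calF$ consists of a finite alphabet $\Sigma$ and,
for each $a\in\Sigma$, a map $f_a(x)=A_ax+b_a$ of $\reals^n$ with rational
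coefficients. There is a {\em reset letter\/} $0\in\Sigma$, whose map is
constant with value $x^\circ$. For a word $w=a_1\ldots a_t$, write
$x_w=f_{a_t}(\cdots f_{a_1}(x^\circ)\cdots)$.

We will compute from $\calF$ an access graph $G_\calF$ and a rational number
$c$. The idea is as follows. The walk passes through a series of lotteries.
In each of them the spare cache slot can hold a ticket, which earns a hit with
probability $1/m$. The slot can instead hold a register page, which is sure to
be requested again about $m$ lotteries later. The two uses are equally good on
average. However, the adversary can make each register page return a little
early or a little late. This lets it bet, with either sign, on an affine
function of the probabilities with which those pages are held. The algorithm
avoids a loss only by making that function vanish.

\myparagraph{Parameters.}
Let $D$ be a common denominator of the entries of all $A_a$ and $b_a$. Let
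$B\ge20$ be an integer with $B\ge D(1+|z|)$ for every such entry $z$. Set
\[
R=4(n+1)B,\qquad m=2R+2B+1,\qquad \eta=\frac1{100n},\qquad
\Lambda=\frac{1000m}{\eta},\qquad c=1+\frac1\Lambda .
\]
A {\em symbol\/} is a triple $s=(a,i,\sigma)$, where $a\in\Sigma$,
$1\le i\le n$, and $\sigma=\pm1$. We call $a$ its {\em letter\/} and
$(i,\sigma)$ its {\em test}. For symbols $s'=(a',i',\sigma')$ and
$s=(a,i,\sigma)$, define
\[
\delta_j(s',s)=D\bigl(\sigma'\,[j=i']-\sigma\,(A_{a'})_{ij}\bigr)
\quad(1\le j\le n),\qquad
\beta(s',s)=D\sigma\,(b_{a'})_i .
\]
These are integers of absolute value at most $B$. Given any symbols
$s_t=(a_t,i_t,\sigma_t)$ and any vectors $x^t$, put
$e^t=x^t-f_{a_t}(x^{t-1})$ and $\psi_t=D\sigma_tx^{t-1}_{i_t}$. Substitution
gives
\begin{equation}\label{eqn: telescope}
\delta(s_{t-1},s_t)\cdot x^{t-2}-\beta(s_{t-1},s_t)
=\psi_{t-1}-\psi_t+D\sigma_t\,e^{t-1}_{i_t}.
\end{equation}

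\myparagraph{The Control Graph.}
The {\em nodes\/} of the control graph are the tuples $q=(\varphi,s',s,u)$,
where $\varphi$ is a residue modulo 6, $s'$ and $s$ are symbols, and
$1\le u\le R$. If $u<R$, the only successor of $q$ is $(\varphi,s',s,u+1)$. If
$u=R$, its successors are the nodes $(\varphi+1,s,s'',1)$ for all symbols
$s''$. A passage from $u=1$ to $u=R$ is a {\em round\/} with symbol $s$.

Each node has a page as its {\em label}. There are $6n$ {\em register pages\/}
$p_{\varphi,j}$, where $1\le j\le n$.
\begin{enumerate}
\item If $u=4jB$, the label is $p_{\varphi,j}$, and $q$ {\em opens\/} that
page.
\item If $u=(4j+2)B+\delta_j(s',s)$, the label is $p_{\varphi-2,j}$, and $q$
{\em closes\/} that page.
\item Every other node has a label that belongs to it alone.
\end{enumerate}
Along any path, nodes with register labels are at least $B$ steps apart.
Suppose that round $t$ has symbol $s_t$. The $j^{\rm th}$ page opened in round
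$t-2$ is closed in round $t$. From its opening to its closing, both included,
there are exactly $m+\delta_j(s_{t-1},s_t)$ nodes.

Let $\beta_q=\beta(s',s)$ if $u=R$, and $\beta_q=0$ otherwise. Define the
integer $\ell_q=\Lambda+1-\Lambda/m+\Lambda\eta\beta_q/m$. Then
\begin{equation}\label{eqn: length}
c-\frac1m-\frac{\ell_q}{\Lambda}=-\frac{\eta\beta_q}{m}.
\end{equation}

\myparagraph{The Access Graph.}
The pages of $G_\calF$ are the labels, together with the following new pages
for each node $q$.
\begin{enumerate}
\item A directed path of $m$ {\em tickets}.
\item A directed {\em loop path\/} $Z_q$ of $L=3\Lambda/4$ pages. The last
ticket has an edge to its first page, and its last page has an edge to the
label of $q$.
\item A {\em relay page\/} $y_q$, with an edge from the label of $q$ and an
edge to each ticket of $q$.
\item A directed {\em exit path\/} $X_q$ of $\ell_q-(L+m+3)$ pages. Each
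ticket of $q$ has an edge to its first page. Its last page has an edge to the
first ticket of each successor of $q$.
\end{enumerate}
Since $m>18B\ge360$ and $\Lambda\ge10^5m$, every exit path has at least
$\Lambda/5$ pages. The start page is the first ticket of a fixed node
$(1,s_0,s_1,1)$, and the initial cache is arbitrary. The graph is strongly
connected and has no cycle of length one or two.

\myparagraph{Visits.}
The {\em cluster\/} of a label $p$ consists of $p$ and the new pages of all
nodes labeled $p$. A walk divides into {\em visits}, the maximal stretches
spent in one cluster. A complete visit with $\nu\ge0$ requests to the label has
the form
\[
I_0\;\;Z_{q_0}\,p\,y_{q_1}\,I_1\;\;Z_{q_1}\,p\,y_{q_2}\,I_2\;\cdots\;
Z_{q_{\nu-1}}\,p\,y_{q_\nu}\,I_\nu\;\;X_{q_\nu},
\]
where $q_0,\ldots,q_\nu$ are labeled $p$ and $I_j$ is a stretch of consecutive
tickets of $q_j$. We say that the visit is {\em entered at\/} $q_0$. It is
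{\em proper\/} if $\nu=1$ and $q_1=q_0$; the first page of $I_1$ is then the
{\em winning ticket}. A proper visit is {\em regular\/} if $I_1$ is a single
page. A proper visit entered at $q$ has length at least $\ell_q$, with
equality if it is regular.

Consecutive proper visits follow the control graph. An improper visit may
jump between nodes that share a label, and we will have to show that this does
not help the adversary.

\begin{lemma}\label{lem: girth}
Between two visits to the same cluster there are at least $19$ complete
visits.
\end{lemma}

\begin{proof}
Identify the nodes of the control graph that have equal labels. The visits
form a walk in the resulting graph. Every cycle of that graph contains a
register label, because every cycle of the control graph does. A walk that
leaves a register label needs at least $B\ge20$ steps to reach one again.
\end{proof}

If a lazy algorithm has $H$ hits on $\varrho$ and the optimum has $H^*$ hits,
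then
\begin{equation}\label{eqn: excess}
\cost(\varrho)-c\cdot\opt(\varrho)=cH^*-H-|\varrho|/\Lambda .
\end{equation}
We call this quantity the {\em excess}.

\subsection{A Competitive Algorithm from an Invariant Set}

Call a non-empty set $V\subseteq[0,1]^n$ {\em $\theta$-invariant\/} if, for
all $v\in V$ and $a\in\Sigma$, some convex combination of points of $V$ is
within $\theta$ of $f_a(v)$ in the maximum norm.

\begin{lemma}\label{lem: upper}
If $V$ is $\theta$-invariant and $0\le\theta\le1$, then $G_\calF$ has a
$(c+\theta)$-competitive algorithm with additive constant $3|G_\calF|$. If $V$
is finite, the algorithm has $O(|V|^3)$ memory states, where the implied
constant depends only on $\calF$.
\end{lemma}

\begin{proof}
The algorithm is lazy. To {\em keep\/} a page means to evict the other page at
each fault. Evictions not specified below are arbitrary.
\begin{enumerate}
\item The algorithm is inactive at the start, and becomes inactive at the end
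of every improper visit. When a visit is entered at a node with $u=1$, the
algorithm chooses a vector in $V$ for the new round and becomes active. If it
was inactive, it chooses a fixed vector. Otherwise it chooses a random vector
whose mean is within $\theta$ of $f_a(v)$, where $v$ is the previous vector and
$a$ is the letter of the new round.

\item Suppose the algorithm is active with vector $v$, and a visit is entered
at a node that opens $p_{\varphi,j}$. At the first request to this page, it
becomes {\em pending\/} with weight $\eta v_j$. It stays pending until the end
of a visit entered at a node that closes it, or until the algorithm becomes
inactive. If no page is reserved when it becomes pending, it is
{\em reserved\/} with probability $\eta v_j/(1-\mu)$, where $\mu$ is the total
weight of the other pending pages. A reserved page stays reserved, and is
kept, as long as it is pending.

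\item While no page is reserved, the algorithm acts in each visit as follows.
It picks a ticket of $q_0$ uniformly at random and keeps it, from its request
until the first relay page has been served. From then on it keeps that relay
page.

\item Once a second request to the label has been served within a visit, the
algorithm keeps the label until the visit ends. This rule overrides the
others.
\end{enumerate}
At most $3n$ pages are pending at a time. By induction, given the vectors,
each pending page is reserved with probability equal to its weight. Thus the
probability that some page is reserved is at most $3n\eta=0.03$. The algorithm
stores the last three vectors and an amount of further information that is
bounded in terms of $\calF$.

Assume first that $\varrho$ ends with a complete visit. For a visit $W$, let
$h(W)$ be the largest number of gaps inside $W$ that have disjoint interiors.
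A gap that is not inside one visit contains 19 complete visits, by
Lemma~\ref{lem: girth}. If it is kept, no other kept gap has an interior
request in those visits. Hence
\[
H^*\le2+\sum_W\max\{h(W),1/19\}.
\]
Every closed walk within a cluster traverses a whole loop path. The interior
of a gap inside $W$ therefore contains at least $L-1$ of the $\nu L$ requests
of $W$ to loop pages. So $h(W)\le\nu L/(L-1)\le1.01\nu$. In particular,
$h(W)\le\nu$ when $\nu\le2$.

Define the {\em share\/} of $W$ to be
\[
c\max\{h(W),1/19\}-E(\mbox{hits of the algorithm in }W)-|W|/\Lambda .
\]
By (\ref{eqn: excess}), the expected excess is at most $2c$ plus the sum of the
shares. Note that $|W|/\Lambda\ge0.75\nu+0.2$. We claim that the share of an
improper visit is less than $-0.1$.

\mycase{$\nu=0$, or $\nu=1$ and $q_1\ne q_0$}
No page is repeated, so the share is at most $c/19-0.2$.

\mycase{$\nu=2$ and $q_2\ne q_1$}
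The page $y_{q_1}$ occurs once. The requests before it are distinct, and so
are the requests after it. Every gap inside $W$ has it in its interior, so
$h(W)\le1$. The share is at most $c-1.7$.

\mycase{$\nu=2$ and $q_2=q_1$}
By Rule 3, the second request to the relay page is a hit with probability at
least $0.97$. The share is at most $2c-0.97-1.7$.

\mycase{$\nu\ge3$}
By Rule 4, there are at least $\nu-2$ hits on the label. The share is at most
$1.02\nu-(\nu-2)-0.75\nu-0.2\le-0.39$.

\smallskip
This proves the claim. Now consider a maximal run of consecutive proper
visits. Call a visit {\em covered\/} if a page is reserved at some time during
it. A visit that is not covered gives a hit on the winning ticket with
probability $1/m$. By (\ref{eqn: length}), the share of a proper visit entered
at $q$ is at most
\[
\frac{\Pr(\mbox{covered})-\eta\beta_q}{m}
-\Pr(\mbox{hit on a reserved page}).
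\]
Number the rounds that begin in the run $1,\ldots,T$; the last may be
incomplete. Let $s_t$ be the symbol of round $t$, and let $x^t$ be the mean of
its vector. Then $\|e^t\|_\infty\le\theta$ for $t\ge2$.

For $3\le t\le T-1$, the $j^{\rm th}$ page opened in round $t-2$ is reserved
with probability $\eta x^{t-2}_j$. It then covers $m+\delta_j(s_{t-1},s_t)$
visits and earns one hit. Its contribution to the sum of the shares is
$\eta x^{t-2}_j\delta_j(s_{t-1},s_t)/m$. At most $3n$ other pages become
pending in the run, and each contributes at most $2\eta$. Outside the rounds
$3,\ldots,T-1$, at most four terms $\beta_q$ are non-zero. By
(\ref{eqn: telescope}) and $|\psi_t|\le D$, the total share of the run is at
most
\[
6n\eta+\frac{\eta(4B+2D)}{m}\le0.07,
\]
plus $\eta D\theta/m\le\theta$ for each complete round.

Every run but the last is followed by an improper visit, which pays for the
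$0.07$. The optimum faults in every complete round. The expected excess is
therefore at most $\theta\cdot\opt(\varrho)+2c+0.07$. Finally, any walk can be
extended to the end of a visit by at most $|G_\calF|$ requests. This gives the
stated additive constant.
\end{proof}

\subsection{An Orbit from a Competitive Algorithm}

Let $\calA$ be any lazy algorithm for $G_\calF$. Given symbols
$s_2,\ldots,s_T$, consider the walk of $T$ rounds with symbols
$s_1,\ldots,s_T$ in which all visits are regular and the winning tickets are
independent and uniform. Define
\[
x^t_j=\eta^{-1}\Pr\bigl(p_{t\bmod6,\,j}\mbox{ is cached at the end of round }
t\bigr),\qquad e^t=x^t-f_{a_t}(x^{t-1}).
\]
The vector $x^t$ lies in $[0,1/\eta]^n$, and it depends on no symbol after
$s_t$. Let $\kappa=2\Lambda Rm/(\eta D)$.

\begin{lemma}\label{lem: lower}
We have $c(G_\calF)\ge c$. If $\calA$ is $(c+\eps)$-competitive, where
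$\eps\ge0$, then there is a constant $K$ such that, for all $T$ and all
choices of symbols,
\begin{equation}\label{eqn: bets}
\sum_{t=2}^{T-1}\sigma_{t+1}\,e^t_{i_{t+1}}\le\kappa\eps T+K .
\end{equation}
\end{lemma}

\begin{proof}
The optimum can keep each winning ticket, so $H^*\ge RT$. Call a visit entered
at $q$ {\em blocked\/} if, after $y_q$ is served, the other page in the cache of
$\calA$ is not a ticket of $q$. The winning ticket is independent of that
cache. Hence the expected number of kept gaps inside visits is
$(RT-E(\mbox{number of blocked visits}))/m$.

We account for the remaining hits by assigning blocked visits to pages, at a
price of $1/m$ each.

\mycase{a kept gap between two visits, not from an opening to a closing}
Pages other than register pages recur only after six rounds, and a closed page
is reopened four rounds later. So the gap contains at least $3R\ge m$ complete
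visits. All of them are blocked, and we assign them to its page. The net gain
is at most zero.

\mycase{the $j^{\rm th}$ page opened in round $t-2$, where $3\le t\le T$}
Write $\delta_j=\delta_j(s_{t-1},s_t)$. If the page is not cached at the end
of round $t-2$, it earns no hit at its closing, and we assign nothing.

Suppose it is kept until its closing. The opening visit and all intermediate
visits are blocked. So is the closing visit, since just before the relay page
the cache consists of the label and a loop page. We assign these $m+\delta_j$
visits, and the net gain is $-\delta_j/m$.

Suppose it is cached at the end of round $t-2$ but is evicted before its
closing. We assign the visits of round $t-2$ that follow its opening. There
are at least $4B$ of them, so the net gain is again at most $-\delta_j/m$.

\smallskip
No visit is assigned twice. Indeed, the page to which a visit is assigned is
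cached but not requested at some moment of that visit. It is so at every
moment, unless it is the label of the visit. There is only one spare slot, and
a visit has only one label, which it does not both open and close. We conclude
that
\[
E(H)\le\frac{RT}{m}
-\frac{\eta}{m}\sum_{t=3}^T\delta(s_{t-1},s_t)\cdot x^{t-2}+2 .
\]
By (\ref{eqn: excess}), (\ref{eqn: length}) and (\ref{eqn: telescope}), the
expected excess is at least
\[
\frac{\eta D}{m}\sum_{t=2}^{T-1}\sigma_{t+1}\,e^t_{i_{t+1}}-O(1),
\]
where the constant depends only on $\calF$. Since
$\opt(\varrho)\le|\varrho|\le2\Lambda RT$, this gives (\ref{eqn: bets}).

The signs can be chosen one after another so that no term of the sum is
negative. The expected excess is then bounded below, while $\opt$ tends to
infinity. Hence no algorithm has a ratio less than $c$.
\end{proof}

An {\em automaton\/} consists of a finite set $\calU$, a stochastic matrix
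$P_a$ on $\calU$ for each $a\in\Sigma$, and an output
$g:\calU\to[0,1/\eta]^n$. Write $P_w=P_{a_1}\cdots P_{a_t}$. If $\mu$ is a
distribution on $\calU$, then $\mu P_wg$ is the mean output after reading $w$.
The automaton {\em realizes\/} $\calF$ if there is a $\mu$ such that
$\mu P_wg=x_w$ for every word $w$.

\begin{lemma}\label{lem: automaton}
Suppose $G_\calF$ has a $(c+\eps)$-competitive algorithm with $N$ memory
states, where $\eps\ge0$. Then there is an automaton with at most
$N|G_\calF|^5$ states that has the following property. For each $T$ and each
$\theta>\kappa\eps(T+2)$, there is a distribution $\mu$ such that
\[
\|\mu g-x^\circ\|_\infty\le\theta
\quad\mbox{and}\quad
\|\mu P_{wa}g-f_a(\mu P_wg)\|_\infty\le\theta
\ \mbox{ whenever }|wa|\le T .
\]
If $\eps=0$, the automaton realizes $\calF$.
\end{lemma}

\begin{proof}
Make the algorithm lazy. A state of the automaton consists of the memory
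state, the cache, and the last node, all taken at the end of a round. Let
$P_a$ describe one round of regular visits with letter $a$, a uniformly random
test, and random winning tickets. Let $g_j$ be $1/\eta$ if the $j^{\rm th}$ page
opened in the round just completed is cached, and $0$ otherwise.

Suppose the property fails for some $T$ and $\theta$. We build a random
sequence of symbols in blocks. Let $\mu'$ be the unconditional distribution of
the state at the start of a block. The property fails for $\mu=\mu'P_0$. Since
the maps are affine, there is a word of length at most $T+1$, beginning with
$0$, with the following effect. If it is played with random tests, then some
coordinate of $E(e^t)$ in its last round exceeds $\theta$ in absolute value.
Play this word. Then play one more round, whose test selects that coordinate
and its sign.

In (\ref{eqn: bets}), each term with a random sign has mean zero. So each
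block has at most $T+2$ rounds and adds more than $\theta$ to the mean of the
left side. With enough blocks, this contradicts (\ref{eqn: bets}).

If $\eps=0$, take $\theta=1/T$, and let $\mu$ be a limit point of the
resulting distributions as $T\to\infty$.
\end{proof}

\section{Lower Bounds for the 2-Cache Problem}\label{sec: lower}

\subsection{Graphs with No Optimal Finite-Memory Algorithm}

It is classical that an irrational rotation cannot be reproduced by a finite
Markov chain; see \cite{Dha63} and the survey \cite{BF04}. We need a
quantitative version. We use rotations by quaternions, and we examine a state
of largest norm, as in the standard argument about eigenvalues of stochastic
matrices. The next lemma is the familiar construction of free rotations by
reduction modulo a prime; compare \cite{Swi58}.

\begin{lemma}\label{lem: free}
Consider the quaternions $\zeta_1=3+4{\bf i}$ and $\zeta_2=3+4{\bf j}$.
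Distinct words of equal length in $\zeta_1,\zeta_2$ have distinct products.
\end{lemma}

\begin{proof}
Otherwise, cancellation gives $\zeta_1X=\zeta_2Y$ for some products $X$ and
$Y$. Then $\bar\zeta_1\zeta_2Y=25X$. Modulo 5, the integer quaternions form the
ring of $2\times2$ matrices over ${\bf F}_5$, and the norm becomes the
determinant. Thus $\bar\zeta_1$, $\zeta_1$ and $\zeta_2$ have rank one. A
product of matrices of rank one vanishes only if the product of two adjacent
factors does. In $\bar\zeta_1\zeta_2Y$, each such product has real part $9$ or
$-7$. So $\bar\zeta_1\zeta_2Y$ is non-zero modulo 5, a contradiction.
\end{proof}

\begin{theorem}\label{thm: tradeoff}
For every integer $r\ge1$ there is a directed access graph $G$ such that
$c(G)$ is rational, some algorithm is $c(G)$-competitive, and
\[
N_G(\eps)=\Omega(\eps^{-r/10})\quad\mbox{and}\quad N_G(\eps)=O(\eps^{-12r})
\qquad\mbox{as }\eps\to0 .
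\]
In particular, no algorithm with finite memory is $c(G)$-competitive, and
neither is any algorithm with finitely many knowledge states.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $r$, and $|\cdot|$ is the Euclidean
norm. Let $n=4r$, and regard a vector as an $r$-tuple of quaternions. Call an
orthogonal map {\em good for\/} $v\ne0$ if each quaternion in the image of $v$
has norm greater than $|v|/(2\sqrt r)$. Some reflection sends $v$ to a tuple
whose entries have equal norms. Perturbing its normal gives a rational
reflection that is good for $v$. By compactness of the sphere, there is a
finite set $S$ of rational reflections that contains a good one for every
$v\ne0$.

Apart from $0$, the alphabet has a letter for each reflection in $S$, and
$2^r$ {\em turning\/} letters. A turning letter multiplies each of the $r$
quaternions on the left by either $\zeta_1/5$ or $\zeta_2/5$. Let $O_w$ be the
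orthogonal map obtained by applying the letters of $w$ in order. Let $z$ be
the center of the unit cube, and let $v_0$ be the first unit vector. Define
\[
f_a(x)=z+O_a(x-z)\quad(a\ne0),\qquad x^\circ=z+v_0/2 ,
\]
and let $G=G_\calF$.

The ball of radius $1/2$ about $z$ is $0$-invariant. By Lemmas
\ref{lem: upper} and \ref{lem: lower}, $c(G)=c$, and this ratio is attained.
An $\eps$-net in the ball is $\eps$-invariant and can be chosen with
$O(\eps^{-4r})$ points. This gives the upper bound.

For the lower bound, let $\eps>0$ be small, and take the automaton of
Lemma~\ref{lem: automaton}. Put $\hat g=2(g-z)$; its norm is bounded by a
constant $\Gamma$. Use $\theta=2\kappa\eps(T+2)$. The maps are isometries, so
the errors along a word of length at most $T$ add up to $O(\eps T^2)$. Hence
there are $T=\Omega(\eps^{-1/2})$ and $\mu$ such that
\begin{equation}\label{eqn: follow}
|\mu P_w\hat g-O_wv_0|\le1/2
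\end{equation}
for every word $w$ of at most $T$ non-zero letters.

Let $J$ be the least integer with $2^{rJ}\ge2|\calU|$. Let $W$ be the random
word that consists of a uniform letter from $S$, followed by $J$ independent
uniform turning letters. For $v:\calU\to\reals^n$, define
\[
(\calT v)(u)=E\bigl(O_W^{-1}\,v(u')\bigr),
\]
where $u'$ is the state reached from $u$ by reading $W$. The linear operator
$\calT$ does not increase $\max_u|v(u)|$. Let
\[
\tau=\lfloor T/(J+1)\rfloor+1,\qquad
v=\frac1\tau\sum_{t=0}^{\tau-1}\calT^t\hat g .
\]
Here $\mu\calT^t\hat g$ is an average of vectors $O_w^{-1}(\mu P_w\hat g)$ with
$|w|\le T$. So (\ref{eqn: follow}) gives $|\mu v-v_0|\le1/2$. Also
$|\calT v-v|\le2\Gamma/\tau$ at every state.

Choose a state $u$ at which $M=|v(u)|$ is largest. Then $M\ge1/2$, and
\begin{equation}\label{eqn: extreme}
E\bigl(|v(u')-O_Wv(u)|^2\bigr)
\le2M^2-2\,(\calT v)(u)\cdot v(u)\le4M\Gamma/\tau .
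\end{equation}
With probability at least $1/|S|$, the first letter of $W$ is good for $v(u)$.
Fix such a letter. By Lemma~\ref{lem: free}, the $2^{rJ}$ equally likely values
of $O_Wv(u)$ are then at mutual distance at least
$\gamma=5^{-J}M/(2\sqrt r)$. Each value of $v$ is closer than $\gamma/2$ to at
most one of them. So at least half of them are at distance at least $\gamma/2$
from every value of $v$. The left side of (\ref{eqn: extreme}) is therefore at
least $\gamma^2/(8|S|)$.

It follows that $\tau=O(25^J)$, and so $T\le(J+1)\tau=O(32^J)$. By the choice
of $J$,
\[
|\calU|=\Omega(2^{rJ})=\Omega(T^{r/5})=\Omega(\eps^{-r/10}).
\]
Since $|\calU|\le N_G(\eps)|G|^5$, the lower bound follows. Finally,
$N_G(0)\ge N_G(\eps)$ for every $\eps>0$.
\end{proof}

On these graphs, then, $\Theta(\log(1/\eps))$ bits of memory are necessary and
sufficient to come within $\eps$ of the optimal ratio.

\subsection{Whether Finite Memory Suffices Is Undecidable}

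We start from the modified Post correspondence problem. An instance has an
initial pair of strings, and a pair $(\up_a,\down_a)$ for each letter $a$. All
strings are non-empty. For a word $w$, let $(\up(w),\down(w))$ be the result
of appending the pairs named by $w$ to the initial pair. The word is a
{\em solution\/} if these two strings are equal. It is a {\em partial
solution\/} if one of them is a prefix of the other.

Consider a deterministic Turing machine whose configurations on blank input
are $C_0,C_1,\ldots$. The standard reduction \cite[Section 8.5]{HU79} has
initial pair $(\#,\#C_0\#)$, and forces every partial solution to transcribe
the computation. We use the following properties of that reduction.
\begin{enumerate}[(P1)]
\item There is a solution if and only if the machine accepts.
\item If the machine halts without accepting, there are only finitely many
partial solutions. (The top string cannot get past the state symbol of the
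last configuration.)
\item If the machine runs forever, then for each $i\ge1$ there is a word $w_i$
whose pairs concatenate to $(C_{i-1}\#,\,C_i\#)$.
\end{enumerate}
Encode the characters by blocks of equal length over the digits $1$ and $2$.
Let $\val(s)\le2/9$ be the value of the decimal fraction $0.s$. Define
\[
\xi_w=\bigl(\val(\up(w))-\val(\down(w)),\ 10^{-|\up(w)|},\
10^{-|\down(w)|}\bigr).
\]
Appending the letter $a$ applies the linear map
\[
(\xi_0,\xi_1,\xi_2)\mapsto
\bigl(\xi_0+\val(\up_a)\,\xi_1-\val(\down_a)\,\xi_2,\ \
10^{-|\up_a|}\xi_1,\ \ 10^{-|\down_a|}\xi_2\bigr),
\]
whose matrix we call $M_a$. The symmetric matrix $Y_w=\xi_w\xi_w^\top$ then
changes by the linear map $Y\mapsto M_aYM_a^\top$. Define
\[
Q(Y)=Y_{00}-Y_{12}/200 .
\]
As affine coordinates for symmetric $3\times3$ matrices, take $Q(Y)$ first,
followed by $(1+Y_{ij})/2$ for the five entries other than $Y_{00}$. Add a
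reset letter, which sends every matrix to that of the empty word. This defines
an affine system $\calF$ with $n=6$.

Encoding strings as fractions and squaring their difference is the standard
device for probabilistic automata \cite{Paz71,BC03}. The use of a finite set
of partial solutions to obtain a polyhedral invariant is close to an argument
in \cite{FLOOPW19}. The comparison of supports in the last case below is the
usual one for non-negative factorizations \cite{Yan91}.

\begin{lemma}\label{lem: machine}
Let $\calF$ be obtained from a Turing machine as above, and let $G=G_\calF$.
\begin{enumerate}[(i)]
\item If the machine accepts, then $c(G)>c$.
\item If it does not accept, then $c(G)=c$, and this ratio is attained.
\item If it halts without accepting, then $N_G(0)$ is finite.
\item If it runs forever without repeating a configuration, then no automaton
realizes $\calF$, and $N_G(0)=\infty$.
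\end{enumerate}
\end{lemma}

\begin{proof}
Pad both decimal fractions with zeros. If they first differ in place $l$, then
\begin{equation}\label{eqn: digit}
|\xi_0|\ge\tfrac79\,10^{-l}\ge\tfrac7{90}\max\{\xi_1,\xi_2\}.
\end{equation}
Since $(7/90)^2>1/200$, we see that $Q(Y_w)<0$ if $w$ is a solution, and that
$x_w\in[0,1]^6$ otherwise.

\mycase{(i)}
Let $w$ be a solution, and apply Lemma~\ref{lem: lower} to a lazy
$(c+\eps)$-competitive algorithm. Play the letters of $0w$ repeatedly. Choose
each test so that the corresponding term of (\ref{eqn: bets}) equals
$\|e^t\|_\infty$. The vectors $x^t$ are non-negative, while $x_w$ has a
negative coordinate. The maps are Lipschitz, so in each repetition the norms
$\|e^t\|_\infty$ add up to at least some $\gamma>0$ that depends only on
$\calF$ and $w$. Thus $\kappa\eps\ge\gamma/(|w|+1)$.

\mycase{(ii)}
The set of all $x_w$ is $0$-invariant. Apply Lemmas \ref{lem: upper} and
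\ref{lem: lower}.

\mycase{(iii)}
Let $\|Y\|$ be the largest absolute value of an entry of $Y$ other than
$Y_{00}$. If $Y'=M_aYM_a^\top$, then expanding the product and using
$\val\le1/4$ gives
\[
|Y'_{00}-Y_{00}|\le1.25\,\|Y\|,\qquad \|Y'\|\le0.15\,\|Y\| .
\]
Hence every letter other than $0$ maps the polytope
\[
\Pi=\{Y:\ 2\|Y\|\le Y_{00}\le1-2\|Y\|\}
\]
into itself. In our coordinates, $\Pi\subseteq[0,1]^6$.

By (P2), there is a fixed $l$ such that the two strings of every sufficiently
long word differ within the first $l$ places. By (\ref{eqn: digit}), the entry
$(Y_w)_{00}$ is bounded away from zero for these words. It is at most
$(2/9)^2$, and $\|Y_w\|\le10^{-|w|}$. So all but finitely many $Y_w$ lie in
$\Pi$. The exceptions and the vertices of $\Pi$ form a finite $0$-invariant
set. Apply Lemma~\ref{lem: upper}.

\mycase{(iv)}
Suppose an automaton realizes $\calF$ from the distribution $\mu$. Let $g_1$ be
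the first coordinate of its output. Put $\mu_i=\mu P_{w_1\ldots w_i}$. Let
$v_j\ge0$ be a limit point of the bounded vectors
$P_{w_{j+1}\ldots w_{j+t}}\,g_1$ as $t\to\infty$. Then $\mu_i\cdot v_j$ is a
limit point of the numbers $Q(Y_w)$, where
$w=w_1\ldots w_i\,w_{j+1}\ldots w_{j+t}$.

If $i=j$, these words are partial solutions of growing length, so
$\mu_i\cdot v_i=0$. If $i\ne j$, then $C_j\#$ in the top string is aligned with
$C_i\#$ in the bottom string. The strings differ at a place that does not
depend on $t$, so $\mu_i\cdot v_j>0$ by (\ref{eqn: digit}).

The infinitely many distributions $\mu_i$ must therefore have pairwise
different supports. This is impossible on a finite set. By (ii) and
Lemma~\ref{lem: automaton}, $N_G(0)=\infty$.
\end{proof}

\begin{theorem}\label{thm: undecidable}
The following hold for the 2-cache problem on directed access graphs.
\begin{enumerate}[(a)]
\item It is undecidable whether $G$ has an optimally competitive algorithm
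with finite memory. This remains so if $c(G)$ is rational, is given in the
input, and is promised to be attained.
\item No total computable function of $G$ bounds $N_G(0)$ whenever $N_G(0)$ is
finite.
\item It is undecidable, given $G$ and a rational $c$, whether $c(G)\le c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) follows from (i) and (ii) of Lemma~\ref{lem: machine}.

For (a), modify a given machine so that it counts its steps and never accepts,
without changing whether it halts. By (ii), the optimal ratio is $c$ and is
attained. By (iii) and (iv), $N_G(0)$ is finite exactly when the machine
halts.

For (b), suppose $b(G)$ is such a bound. By Lemmas \ref{lem: automaton} and
\ref{lem: machine}, the modified machine halts exactly when $\calF$ is realized
by an automaton with at most $b(G)|G|^5$ states. The vectors
$(\mu P_w,x_w,1)$ evolve linearly in a space of dimension $|\calU|+7$. Their
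span is therefore generated by the words of at most that length, and the
equations $\mu P_wg=x_w$ need only be checked for those words. Thus the
existence of such an automaton is a first-order statement about the reals.
By Tarski's theorem \cite{Tar51} it is decidable, and we could decide the
halting problem.
\end{proof}

\section{Unrestricted Request Order and the Server Problem}\label{sec: free}

In the framework of \cite{BLR07}, requests may come in any order. Our results
on memory hold there as well. A {\em finite metrical service system\/} consists
of a finite metric space with rational distances and a family of non-empty
subsets. A request is any member of the family, and the algorithm must move to
a point of it.

\begin{theorem}\label{thm: service}
Theorem~\ref{thm: tradeoff}, and parts (a) and (b) of
Theorem~\ref{thm: undecidable}, remain true with finite metrical service
systems in place of access graphs.
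\end{theorem}

\begin{proof}
Let $G=G_\calF$ be one of the graphs used for those statements. Set
$\gamma=\frac32(c-1)$ and $\lambda=\gamma/(18|G|)$. A {\em guard\/} is a triple
$(p,i,j)$, where $p$ is a page and $i,j\in\{1,2,3\}$. For each edge $p'\to p$
of $G$, guards of the form $(p',h,i)$ and $(p,i,j)$ are at distance 1. All
other pairs of distinct guards are at distance $1+\gamma$. This is a metric,
since $\gamma\le1$.

A point of the system is a guard together with a cache. The distance is the
guard distance plus $\lambda$ times the cache distance. The request $(p,i)$
consists of the points whose guard has the form $(p,i,j)$ and whose cache
contains $p$. We translate algorithms in both directions.

Suppose first that $\calF$ has a $\theta$-invariant set. Ignore immediate
repetitions of a request. Call a step from request $(p',h)$ to request $(p,i)$
{\em forward\/} if $p'\to p$ is an edge, and {\em backward\/} if $p\to p'$ is an
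edge. On a backward step, move the guard to $(p,i,h)$. On any other step, move
it to $(p,i,j)$ with $j$ uniform. The guard costs are as follows.
\begin{enumerate}
\item A forward step costs the optimum at least 1. It costs the algorithm
$1+2\gamma/3=c$ in expectation, or at most $\gamma/3$ more if it follows a
backward step.
\item A backward step costs the optimum at least 1. It costs the algorithm
$1=c-2\gamma/3$.
\item Any other step costs both of them $1+\gamma\le c(1+\gamma)-2\gamma/3$.
\end{enumerate}
Relative to ratio $c$, the algorithm thus saves at least $\gamma/3$ for each
step that is not forward.

At the first request and at each such step, restart the algorithm of
Lemma~\ref{lem: upper}, simulating it along a fixed path from the start page
to the current page. Each restart adds at most $6|G|$ to its additive
constant. Since $6|G|\lambda=\gamma/3$, the savings pay for this. The resulting
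algorithm is $(c+\theta)$-competitive, and its memory is larger by a factor
that depends only on $G$.

Conversely, take a $(c+\eps)$-competitive algorithm for the system with $N$
memory states. Given a walk $\varrho$, attach an independent uniform $i$ to
each page, simulate the algorithm, and use its cache. This takes $9|G|N$
memory states. The online guard pays at least $c$ per step in expectation,
while an offline guard can pay 1. The expected paging cost is therefore at
most
\[
(c+\eps)\,\opt(\varrho)+\eps|\varrho|/\lambda+O(1).
\]
This bound holds for unbounded memory too, so Lemma~\ref{lem: lower} rules out
$\eps<0$. For $\eps\ge0$, the paging algorithm is $(c+O(\eps))$-competitive by
(\ref{eqn: linear}). Hence the optimal ratio of the system is $c$, and the
upper and lower bounds on memory transfer. The construction is effective, so
the undecidability statements transfer as well.
\end{proof}

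Our examples rely on a specially chosen graph or family of requests. We have
not shown that the same phenomena occur on undirected access graphs, or for
the $k$-server problem on a finite metric space in which every point may be
requested. Also, our lower bounds count memory states. They do not bound the
order or the number of bookmarks of an algorithm that stores probabilities to
unlimited precision. It remains open here whether the $k$-server problem on
every finite metric space with integer distances has an optimal randomized
algorithm with finitely many knowledge states.

\begin{thebibliography}{99}

\bibitem{BLNR11}
W.~Bein, L.~L. Larmore, J.~Noga, and R.~Reischuk.
Knowledge state algorithms. {\em Algorithmica}, 60, 2011.

\bibitem{BLR07}
W.~Bein, L.~L. Larmore, and R.~Reischuk.
Knowledge state algorithms: Randomization with limited information.
arXiv:cs/0701142, 2007.

\bibitem{BF04}
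L.~Benvenuti and L.~Farina.
A tutorial on the positive realization problem.
{\em IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{BC03}
V.~D. Blondel and V.~Canterini.
Undecidable problems for probabilistic automata of fixed dimension.
{\em Theory Comput. Syst.}, 36, 2003.

\bibitem{BIRS95}
A.~Borodin, S.~Irani, P.~Raghavan, and B.~Schieber.
Competitive paging with locality of reference.
{\em J. Comput. Syst. Sci.}, 50, 1995.

\bibitem{BI97}
W.~R. Burley and S.~Irani.
On algorithm design for metrical task systems.
{\em Algorithmica}, 18, 1997.

\bibitem{Dha63}
S.~W. Dharmadhikari.
Functions of finite Markov chains. {\em Ann. Math. Statist.}, 34, 1963.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
{\em Int. J. Game Theory}, 8, 1979.

\bibitem{FK95}
A.~Fiat and A.~R. Karlin.
Randomized and multipointer paging with locality of reference.
In {\em Proc. STOC}, 1995.

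\bibitem{FM97}
A.~Fiat and M.~Mendel.
Truly online paging with locality of reference.
In {\em Proc. FOCS}, 1997. arXiv:cs/0601127.

\bibitem{FLOOPW19}
N.~Fijalkow, E.~Lefaucheux, P.~Ohlmann, J.~Ouaknine, A.~Pouly, and J.~Worrell.
On the Monniaux problem in abstract interpretation.
In {\em Proc. SAS}, 2019.

\bibitem{HU79}
J.~E. Hopcroft and J.~D. Ullman.
{\em Introduction to Automata Theory, Languages, and Computation}.
Addison-Wesley, 1979.

\bibitem{IKP96}
S.~Irani, A.~R. Karlin, and S.~Phillips.
Strongly competitive algorithms for paging with locality of reference.
{\em SIAM J. Comput.}, 25, 1996.

\bibitem{LR94}
C.~Lund and N.~Reingold.
Linear programs for randomized on-line algorithms.
In {\em Proc. SODA}, 1994.

\bibitem{Mom13}
T.~M\"omke.
A competitive ratio approximation scheme for the $k$-server problem in fixed
finite metrics. arXiv:1303.2963, 2013.

\bibitem{MN13}
G.~Moruz and A.~Negoescu.
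Improved space bounds for strongly competitive randomized paging algorithms.
In {\em Proc. ICALP}, 2013.

\bibitem{Paz71}
A.~Paz. {\em Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{Swi58}
S.~\'Swierczkowski.
On a free group of rotations of the Euclidean space.
{\em Indag. Math.}, 20, 1958.

\bibitem{Tar51}
A.~Tarski. {\em A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{Yan91}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
{\em J. Comput. Syst. Sci.}, 43, 1991.

\end{thebibliography}

\end{document}
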